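\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\SOS}{\operatorname{SOS}}
\newcommand{\bc}{\operatorname{bc}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iv}[1]{\llbracket #1 \rrbracket}

\begin{document}

\title{Modeling Generalized Special Ordered Sets Within and Beyond Independent Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The constraint $\SOS k(N)$, for $N>k\geq 2$, asks a point of the simplex in $\mathbb{R}^N$ to be supported on $k$ consecutive coordinates. Lyu, Hicks, and Huchette used independent branching to give it an ideal, non-extended formulation with $\lceil\log_2(N-k+1)\rceil+k-2$ binary variables and twice as many constraints. We study how far this can be improved. For $N\geq 8k$, the minimum depth of a pairwise independent branching scheme lies between $\log_2N+k-\frac12\log_2k-3$ and $\log_2N+k-0.138\log_2k+4$. Outside that framework the term $k$ disappears: we construct an ideal, non-extended formulation with at most $\log_2N+3\log_2\log_2k+O(1)$ binary variables and $O(k+\log N)$ constraints. For $N\geq 2k$, among ideal, non-extended binary formulations, the first count is optimal up to an additive $3\log_2\log_2k+O(1)$ and the second up to a constant factor.
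\end{abstract}

\section{Introduction}

Special ordered sets go back to Beale and Tomlin~\cite{beale}, and they are among the basic disjunctive constraints~\cite{balas} of mixed-integer programming (MIP). For integers $N>k\geq2$, the \textit{generalized special ordered set} constraint is
\begin{align} \label{eq:sosk}
\lambda\in\SOS k(N):=\{\lambda\in\Delta^N:\ \lambda_u\lambda_v=0\text{ whenever }|u-v|\geq k\},
\end{align}
where $\Delta^N$ is the standard simplex in $\mathbb{R}^N$. This set is a union of $d:=N-k+1$ faces of $\Delta^N$. The case $k=2$ models univariate piecewise linear functions. Larger values model, for example, a machine that may run for at most $k$ consecutive periods~\cite{hv}.

In this paper, a \textit{formulation} is a system
\begin{align} \label{eq:form}
A\lambda+Bz\leq c,\qquad \lambda\in\Delta^N,\qquad z\in\{0,1\}^t,
\end{align}
whose projection onto $\lambda$ is $\SOS k(N)$. Thus all integer variables are binary, and the formulation is \textit{non-extended}: $\lambda$ contains all of its continuous variables. Its \textit{constraints} are the rows of $A\lambda+Bz\leq c$. It is \textit{ideal} if $z$ is binary at every extreme point of the relaxation in which $z$ ranges over $[0,1]^t$.

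Small ideal formulations of~\eqref{eq:sosk} have been obtained from the pairwise \textit{independent branching} (IB) schemes of Vielma and Nemhauser~\cite{vn}. A scheme of depth $t$ gives an ideal formulation with constraints
\begin{align} \label{eq:ib}
\sum_{v\in A^j}\lambda_v\leq z_j,\qquad \sum_{v\in B^j}\lambda_v\leq 1-z_j,\qquad j=1,\dots,t.
\end{align}
Let $\bc(N,k)$ be the minimum depth of such a scheme for $\SOS k(N)$. Huchette and Vielma~\cite{hv} identified it as a biclique cover number and proved that
\begin{align} \label{eq:hv}
\max\big\{\lceil\log_2d\rceil,\ \min\{k,N-k\}\big\}\leq\bc(N,k)\leq\lceil\log_2(\lceil N/k\rceil-1)\rceil+3k.
\end{align}
Lyu, Hicks, and Huchette~\cite[Theorem 6]{lhh} separated a junction tree recursively and merged the resulting bicliques, which gave
\begin{align} \label{eq:lhh}
\bc(N,k)\leq\lceil\log_2d\rceil+k-2.
\end{align}
We know of no later improvement of either side. When $k$ is close to $\log_2N$, the lower bound in~\eqref{eq:hv} is only about half of~\eqref{eq:lhh}.

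Every formulation needs $\lceil\log_2d\rceil$ binary variables~\cite[Proposition 1]{hv}. The embedding formulations of Vielma~\cite{vielma} attain this number and are ideal. However, their general description has two constraints for each hyperplane spanned by certain differences of codes~\cite{hvgeo}, and we know of no binary encoding of logarithmic length for which it has size $O(k+\log N)$. This leaves two questions about~\eqref{eq:lhh}. Is it the best that independent branching can do? And does an ideal formulation of size $O(k+\log N)$ need about $k$ binary variables at all?

\paragraph{Our contributions}

\begin{enumerate}
\item We prove that $\bc(N,k)\geq\log_2(N-4k+4)+k-2-\frac12\log_2k$ for $N\geq4k-3$ (Theorem~\ref{thm:lower}). So the two lower bounds in~\eqref{eq:hv} essentially add. For $N\geq8k$, no pairwise IB-scheme improves on~\eqref{eq:lhh} by more than $\frac12\log_2k+2$.
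\item We construct pairwise IB-schemes of depth at most $\log_2N+k-0.138\log_2k+4$ (Theorem~\ref{thm:upper}). Hence the best possible improvement of~\eqref{eq:lhh} is $\Theta(\log k)$ as $k\to\infty$, uniformly in $N\geq8k$.
\item We construct an ideal formulation with at most $\log_2N+3\log_2\log_2k+O(1)$ binary variables and $O(k+\log N)$ constraints (Theorem~\ref{thm:main}). If $N^{\varepsilon}\leq k\leq N/2$ for a fixed $\varepsilon>0$, it has exponentially fewer binary variables than any pairwise IB-scheme.
\item We prove that every ideal formulation has at least $\frac13(k+\log_2N)$ constraints when $N\geq2k$ (Theorem~\ref{thm:constraints}). In that range, both our formulation and that of~\cite{lhh} have the optimal number of constraints up to a constant factor.
\end{enumerate}

Kis and Horv\'ath~\cite{kis} derive facets for $\SOS k$ from a network representation, with a binary variable for each alternative. Lyu and Hicks~\cite{lh} give further bounds for the biclique covers arising from junction trees. Their edge-ranking bound assumes that each index lies in at most two alternatives, which fails for $\SOS k(N)$ once $k,d\geq3$.

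Several of our tools are classical. Counting points of subcubes to bound biclique covers goes back to Hansel~\cite{hansel}. A term $\frac12\log_2k$ also appears in the local covering number of staircase diagrams~\cite{damasdi}. The words of Section~\ref{sec:upper} are a variant of conflict-free colorings of intervals~\cite{even}. Section~\ref{sec:main} keeps two features of the scheme of Huchette and Vielma~\cite[Theorem 5]{hv}: an $\SOS2$ constraint on blocks of $k$ indices, and a period of about $3k$. It also uses the well-known fact that suitably separated vertices can be cut off independently from a cube~\cite{angulo,chvatal} or from a hypersimplex, where this produces sparse paving matroids~\cite{knuth}.

\section{Preliminaries}

We write $\iv{a,b}:=\{a,\dots,b\}$ and $\iv{b}:=\iv{1,b}$. The unit vectors are $e_1,e_2,\dots$, the all-ones vector is $\one$, and $x^+:=\max\{x,0\}$. Distances between binary vectors are Hamming distances. Throughout, $N>k\geq2$ and $d=N-k+1$, and all constants in $O(\cdot)$ are absolute. A nonempty set $T\subseteq\iv{N}$ is \textit{feasible} if $\max T-\min T<k$.

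\begin{definition}[code systems]
A \textit{code system} of length $t$ for $\SOS k(N)$ is a sequence of sets $X_1,\dots,X_N\subseteq\{0,1\}^t$ such that a nonempty $T\subseteq\iv{N}$ is feasible if and only if $\bigcap_{v\in T}X_v\neq\emptyset$.
\end{definition}

For a finite nonempty set $X\subseteq\mathbb{R}^t$, let $\sigma_X(w):=\max_{x\in X}w\cdot x$. A function $\phi$ is \textit{additive} on a decomposition $w=\sum_ac_aa$ if $\phi(w)=\sum_ac_a\phi(a)$.

\begin{definition}[normal sets]
A finite set $\mathcal{A}\subseteq\mathbb{R}^t$ is a \textit{normal set} for a family $\mathcal{X}$ of nonempty subsets of $\{0,1\}^t$ if every $w\in\mathbb{R}^t$ has a decomposition $w=\sum_{a\in\mathcal{A}}c_aa$, with all $c_a\geq0$, on which $\sigma_X$ is additive for every $X\in\mathcal{X}$.
\end{definition}

The next statement is a form of the Cayley embedding; compare~\cite{blair,vielma}.

\begin{proposition} \label{prop:cayley}
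If $\mathcal{A}$ is a normal set for a code system $X_1,\dots,X_N$ of length $t$, then the following is an ideal formulation of $\SOS k(N)$:
\begin{align} \label{eq:cayley}
a\cdot z\leq\sum_{v=1}^N\sigma_{X_v}(a)\lambda_v\quad\forall a\in\mathcal{A},\qquad\lambda\in\Delta^N,\qquad z\in\{0,1\}^t.
\end{align}
\end{proposition}

\begin{proof}
Let $(\lambda,z)$ lie in the relaxation. Combining the constraints with the coefficients $c_a$ gives $w\cdot z\leq\sum_v\lambda_v\sigma_{X_v}(w)$ for every $w\in\mathbb{R}^t$. The right side is the support function of the Minkowski sum $\sum_v\lambda_v\conv(X_v)$, so $z$ lies in that sum. Conversely, every point $(e_v,x)$ with $x\in X_v$ satisfies~\eqref{eq:cayley}. The relaxation is therefore the convex hull of these points, and its extreme points are binary.

A binary vector $z$ is a vertex of $[0,1]^t$. Hence it lies in $\sum_v\lambda_v\conv(X_v)$ if and only if $z\in X_v$ whenever $\lambda_v>0$. Such a $z$ exists exactly when the support of $\lambda$ is feasible.
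\qed\end{proof}

The \textit{conflict graph} of $\SOS k(N)$ has vertex set $\iv{N}$, with $u$ and $v$ adjacent when $|u-v|\geq k$. A \textit{biclique cover} is a family of complete bipartite subgraphs $\{A^j,B^j\}$ that together contain every edge. A \textit{subcube} of $\{0,1\}^t$ is obtained by fixing some coordinates and leaving the others \textit{free}.

\begin{proposition}[Theorem 3 of~\cite{hv}; see also~\cite{pinto}] \label{prop:subcubes}
The number $\bc(N,k)$ is the minimum size of a biclique cover of the conflict graph. Equivalently, it is the least $t$ for which there are subcubes $C_1,\dots,C_N$ of $\{0,1\}^t$ with
\begin{align} \label{eq:subcubes}
C_u\cap C_v=\emptyset\iff|u-v|\geq k.
\end{align}
\end{proposition}

For the equivalence, let $C_v$ fix coordinate $j$ to $1$ when $v\in A^j$ and to $0$ when $v\in B^j$. Two subcubes are disjoint exactly when they fix some coordinate to opposite values. This also shows that pairwise intersecting subcubes have a common point. Thus pairwise IB-schemes correspond to code systems of subcubes. For these, $\{\pm e_1,\dots,\pm e_t\}$ is a normal set, and~\eqref{eq:cayley} becomes~\eqref{eq:ib}.

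\section{A Lower Bound for Independent Branching Schemes} \label{sec:lower}

In this section, we show that~\eqref{eq:lhh} is within $O(\log k)$ of the minimum depth when $N\geq 8k$.

\begin{theorem} \label{thm:lower}
If $N\geq4k-3$, then
\[
\bc(N,k)\geq\log_2(N-4k+4)+k-2-\tfrac12\log_2k.
\]
\end{theorem}

We first find $k-1$ free coordinates in each subcube away from the two ends. Nearby subcubes can overlap heavily, so their volumes cannot simply be added. Lemma~\ref{lm:product} shows that the overlap cannot be too heavy in two successive runs of subcubes at once. The theorem then follows by double counting.

Fix subcubes $C_1,\dots,C_N\subseteq\{0,1\}^t$ satisfying~\eqref{eq:subcubes}. For each $i\in\iv{d}$, choose a point
\[
x^i\in C_i\cap C_{i+1}\cap\dots\cap C_{i+k-1}.
\]
For each $s\in\iv{d-1}$, choose a coordinate $a_s$ that $C_s$ and $C_{s+k}$ fix to opposite values. The points $x^s\in C_s$ and $x^{s+1}\in C_{s+k}$ differ in coordinate $a_s$, and both lie in $C_v$ for $s<v<s+k$. Therefore
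\begin{align} \label{eq:free}
a_s\text{ is fixed in }C_s\text{ and }C_{s+k},\text{ and free in }C_v\text{ for }s<v<s+k.
\end{align}
In particular, $a_s\neq a_{s'}$ if $0<s'-s<k$, because $a_s$ is free in $C_{s'}$ and $a_{s'}$ is not.

For $u\in\iv{k,d-k+1}$, we define two subcubes through $x^u$. The free coordinates of $F_u$ are exactly $a_{u-k+1},\dots,a_{u-1}$, and those of $G_u$ are exactly $a_u,\dots,a_{u+k-2}$. By~\eqref{eq:free},
\begin{align} \label{eq:FG}
F_u\subseteq C_u,\qquad G_u\subseteq C_{u+k-1},\qquad|F_u|=|G_u|=2^{k-1}.
\end{align}
Write $F(W):=\bigcup_{u\in W}F_u$ and $G(W):=\bigcup_{u\in W}G_u$.

\begin{lemma} \label{lm:product}
For every feasible $W\subseteq\iv{k,d-k+1}$, we have
\[
|F(W)|\cdot|G(W)|\geq4^{k-1}|W|.
\]
\end{lemma}

\begin{proof}
We use induction on $|W|$. The case $|W|=1$ is~\eqref{eq:FG}. Otherwise, let $l:=\min W$ and $r:=\max W$, so that $0<r-l\leq k-1$. It suffices to partition $W$ into nonempty sets $W_0,W_1$ such that
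\begin{align} \label{eq:split}
|F(W)|\cdot|G(W)|\geq f_0g_0+f_1g_1,
\end{align}
where $f_i:=|F(W_i)|$ and $g_i:=|G(W_i)|$.

The subcubes $C_l$ and $C_{r+k-1}$ are disjoint. After complementing a coordinate if necessary, some coordinate $j$ is fixed to $0$ in $C_l$ and to $1$ in $C_{r+k-1}$. Then $x^l_j=0$ and $x^r_j=1$. By~\eqref{eq:free}, $j\neq a_s$ for all $s\in\iv{l-k+1,l-1}\cup\iv{r,r+k-2}$.

Suppose first that $j\neq a_s$ also for all $s\in\iv{l,r-1}$. Then, for each $u\in W$, both $F_u$ and $G_u$ fix coordinate $j$ to $x^u_j$. Let $W_i:=\{u\in W:x^u_j=i\}$. Both parts are nonempty, $|F(W)|=f_0+f_1$, and $|G(W)|=g_0+g_1$. So~\eqref{eq:split} holds.

Suppose now that $j=a_s$ for some $s\in\iv{l,r-1}$. This $s$ is unique. Let $W_0:=\{u\in W:u\leq s\}$ and $W_1:=\{u\in W:u>s\}$.
\begin{itemize}
\item If $u\in W_0$, then $x^u$ and $x^l$ both lie in $C_s$, which fixes $j$. So $x^u_j=0$, and $F_u$ fixes $j$ to $0$. Since $u\leq s\leq u+k-2$, coordinate $j$ is free in $G_u$.
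\item If $u\in W_1$, then $x^u$ and $x^r$ both lie in $C_{s+k}$, which fixes $j$. So $x^u_j=1$, and $G_u$ fixes $j$ to $1$. Since $u-k+1\leq s\leq u-1$, coordinate $j$ is free in $F_u$.
\end{itemize}
Thus $F(W)$ has $f_1/2$ points with $z_j=1$ and at least $f:=\max\{f_0,f_1/2\}$ points with $z_j=0$. Likewise, $G(W)$ has $g_0/2$ points with $z_j=0$ and at least $g:=\max\{g_1,g_0/2\}$ points with $z_j=1$. Hence
\begin{align*}
|F(W)|\cdot|G(W)|&\geq(f+f_1/2)(g+g_0/2)\\
&=(f-f_1/2)(g-g_0/2)+fg_0+f_1g\ \geq\ f_0g_0+f_1g_1,
\end{align*}
which is~\eqref{eq:split}.
\qed\end{proof}

\begin{proof}
(Proof of Theorem~\ref{thm:lower}) Consider the sets $W^l:=\iv{l,l+k-1}$ for $l\in\iv{k,d-2k+2}$. There are $N-4k+4$ of them. By Lemma~\ref{lm:product} and the inequality of arithmetic and geometric means,
\[
|F(W^l)|+|G(W^l)|\geq2^k\sqrt{k}.
\]
For a point $z\in\{0,1\}^t$, the indices $v$ with $z\in C_v$ lie among $k$ consecutive integers. By~\eqref{eq:FG}, $z$ belongs to at most $2k-1$ of the sets $F(W^l)$ and to at most $2k-1$ of the sets $G(W^l)$. Summing over $l$ gives $(N-4k+4)\,2^k\sqrt{k}\leq4k\cdot2^t$. Taking logarithms completes the proof.
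\qed\end{proof}

\section{Smaller Biclique Covers for Generalized Special Ordered Sets} \label{sec:upper}

We now show that a saving of order $\log k$ over~\eqref{eq:lhh} does occur.

\begin{theorem} \label{thm:upper}
For all $N>k\geq2$,
\begin{subequations}
\begin{align}
\bc(N,k)&\leq\left\lceil\log_2\left\lceil\frac{d}{k-1}\right\rceil\right\rceil+k-1+2\left\lceil\log_5\frac{4k-5}{3}\right\rceil \label{eq:upper_a}\\
&\leq\log_2N+k-0.138\log_2k+4. \label{eq:upper_b}
\end{align}
\end{subequations}
\end{theorem}

Lemma~\ref{lm:word} reduces the problem to finding a word over a small alphabet. Informally, the bound~\eqref{eq:lhh} pays for about $k$ letters, and for one more each time an interval is halved. On intervals shorter than $k$, we instead pay two letters to cut an interval into five parts.

\begin{lemma} \label{lm:word}
Let $a_1\dots a_{d-1}$ be a word over $\iv{t}$. Suppose that every nonempty interval $\iv{l,r}\subseteq\iv{d-1}$ contains a position whose letter occurs at no other position of the word in $\iv{l-k+1,r+k-1}$. Then $\bc(N,k)\leq t$.
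\end{lemma}

\begin{proof}
Let $x^1:=0\in\{0,1\}^t$, and obtain $x^{s+1}$ from $x^s$ by flipping coordinate $a_s$. Let $C_v$ be the smallest subcube containing $x^i$ for all $i\in\iv{v-k+1,v}\cap\iv{d}$. If $u\leq v<u+k$, then $C_u$ and $C_v$ both contain $x^{\min\{u,d\}}$.

If $v\geq u+k$, apply the hypothesis to $\iv{u,v-k}$ and let $s$ be the position obtained. Coordinate $a_s$ takes one value on the points $x^i$ with $u-k+1\leq i\leq s$, and the other value on those with $s+1\leq i\leq v$. Since $u\leq s\leq v-k$, the subcubes $C_u$ and $C_v$ are disjoint. So~\eqref{eq:subcubes} holds.
\qed\end{proof}

\begin{proof}
(Proof of Theorem~\ref{thm:upper}) We first give a \textit{level} to each residue modulo $k-1$. Start with a cyclic sequence of length $L_0:=1$, whose only entry has level $0$. In round $i\geq1$, as long as $L_{i-1}<k-1$, insert
\[
n_i:=\min\{4L_{i-1}-1,\ k-1-L_{i-1}\}
\]
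entries of level $i$, at most four in each of the $L_{i-1}$ gaps, and set $L_i:=L_{i-1}+n_i$. Then $L_i=\min\{(3\cdot5^i+1)/4,\ k-1\}$, so the process has $\rho:=\lceil\log_5((4k-5)/3)\rceil$ rounds. All of $n_1,\dots,n_\rho$ are odd, except possibly the last.

Identify the final cyclic sequence with the residues modulo $k-1$, so that residue $0$ has level $0$. Give each integer the level of its residue, and put $n_0:=1$. The levels have two properties.
\begin{itemize}
\item[(a)] Any $k-1$ consecutive integers include exactly $n_i$ of level $i$.
\item[(b)] If $i\geq1$, an interval with no integer of level below $i$ has at most four integers of level $i$.
\end{itemize}

Next we define the word. The $m$th smallest positive integer of level $i$ has \textit{index} $m$. Let $\nu(m)$ be the exponent of $2$ in $m$, and let $\bar n_i$ be the odd member of $\{n_i,n_i+1\}$. The position of level $i$ and index $m$ receives the letter
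\[
\begin{cases}
(0,\ \nu(m))&\text{if }i=0,\\
(i,\ \mathrm{odd},\ m\bmod(\bar n_i+1))&\text{if }i\geq1\text{ and }m\text{ is odd},\\
(i,\ \mathrm{even},\ m\bmod(\bar n_i+3))&\text{if }i\geq1\text{ and }m\text{ is even}.
\end{cases}
\]
Level $0$ follows the reflected Gray code. Within $\iv{d-1}$ its indices are at most $\lceil d/(k-1)\rceil-1$, so it uses $\lceil\log_2\lceil d/(k-1)\rceil\rceil$ letters. Both moduli are even, so a level $i\geq1$ uses at most $(\bar n_i+1)/2+(\bar n_i+3)/2=\bar n_i+2$ letters. Since $\sum_{i\geq1}\bar n_i\leq(k-2)+1$, the size of the alphabet is at most the right side of~\eqref{eq:upper_a}.

It remains to check the hypothesis of Lemma~\ref{lm:word}. Given $\iv{l,r}$, let $i$ be the smallest level occurring in it, and let $m_1,\dots,m_2$ be the indices of its positions of level $i$. By (a), the positions of level $i$ in $\iv{l-k+1,r+k-1}$ have indices in $E:=\iv{m_1-n_i,m_2+n_i}$. We need an index $m\in\iv{m_1,m_2}$ whose letter is given to no other positive index in $E$.
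\begin{itemize}
\item If $i=0$, choose $m\in\iv{m_1,m_2}$ maximizing $\nu(m)$. The numbers $m\pm2^{\nu(m)}$ are multiples of $2^{\nu(m)+1}$, so they lie outside $\iv{m_1,m_2}$. Hence all of $E$ is within $2^{\nu(m)}$ of $m$. Other indices with the same letter differ from $m$ by at least $2^{\nu(m)+1}$.
\item If $i\geq1$ and $m_1=m_2$, choose $m=m_1$. All of $E$ is within $n_i$ of $m$, and other indices with the same letter differ from $m$ by at least $n_i+1$.
\item If $i\geq1$ and $m_1<m_2$, then $m_2-m_1\leq3$ by (b). So some even $m\in\iv{m_1,m_2}$ is within $2$ of both $m_1$ and $m_2$. All of $E$ is within $n_i+2$ of $m$, and other indices with the same letter differ from $m$ by at least $n_i+3$.
\end{itemize}
This proves~\eqref{eq:upper_a}. Appendix~\ref{ap:estimates} derives~\eqref{eq:upper_b}.
\qed\end{proof}

Since $N-4k+4\geq N/2$ for $N\geq8k$, Theorems~\ref{thm:lower} and~\ref{thm:upper} combine as follows.

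\begin{corollary} \label{cor:depth}
If $N\geq8k$, then
\[
\log_2N+k-\tfrac12\log_2k-3\ \leq\ \bc(N,k)\ \leq\ \log_2N+k-0.138\log_2k+4.
\]
\end{corollary}

\section{New Ideal Formulations with Few Binary Variables} \label{sec:main}

In this section, we use code systems whose sets are not subcubes.

\begin{theorem} \label{thm:main}
Let $N>k\geq2$. Put $q:=\lceil\sqrt{3k}\rceil$ and $t_0:=\lceil\log_2(\lceil N/k\rceil-1)\rceil$, and let $p$ be the least positive integer with $\binom{2p}{p}\geq2pq$. Then $\SOS k(N)$ has an ideal, non-extended formulation with
\begin{align} \label{eq:binaries}
t_0+4p\leq\log_2N+3\log_2\log_2k+O(1)
\end{align}
binary variables and at most
\begin{align} \label{eq:size}
2t_0+9q^2+6\cdot4^p\leq2\log_2N+27k+O(\sqrt{k}\,\log^{3/2}k)
\end{align}
constraints.
\end{theorem}

The plan is to represent the residues modulo $q^2\geq3k$ by special points of a cube of dimension $4p$. We surround these points by further points, so that each special point can be removed by a single cut. There are two ways of doing so which share no further point, and successive blocks of $k$ indices alternate between them. Lemma~\ref{lm:support} computes the support functions of the resulting sets. Lemma~\ref{lm:cones} and Proposition~\ref{prop:normal} then give a small normal set. The special points are taken to be pairs, so that the further points cost only $o(k)$ constraints.

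Let $M$ be the set of vectors in $\{0,1\}^{2p}$ with exactly $p$ ones. Following Graham and Sloane~\cite{graham}, partition $M$ according to $\sum_iix_i\bmod2p$. Two vectors of $M$ at distance $2$ lie in different classes, and some class has at least $q$ members. So there is a set $H\subseteq M$ of exactly $q$ vectors with pairwise distances at least $4$. Define
\[
Z_0:=(\{0,1\}^{2p}\setminus M)\cup H,\qquad Z_1:=M.
\]
For $\tau\in\{0,1\}$ and $I\subseteq H\times H$, let
\[
Y_\tau(I):=\big((Z_\tau\times Z_\tau)\setminus(H\times H)\big)\cup I\ \subseteq\ \{0,1\}^{4p}.
\]
Since $Z_0\cap Z_1=H$, we have
\begin{align} \label{eq:meet}
Y_0(I)\cap Y_1(I')=I\cap I'.
\end{align}

For $x\in M$ and $w\in\mathbb{R}^{2p}$, put $\alpha_x(w):=\min\{w_i:x_i=1\}$ and $\beta_x(w):=\max\{w_i:x_i=0\}$. Define the \textit{gaps}
\[
g_{0,x}(w):=\big(\min\{\alpha_x(w),-\beta_x(w)\}\big)^+,\qquad g_{1,x}(w):=\big(\alpha_x(w)-\beta_x(w)\big)^+.
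\]
We have $g_{0,x}(w)>0$ exactly when $x$ is the unique maximizer of $w$ over $\{0,1\}^{2p}$, and $g_{1,x}(w)>0$ exactly when $x$ is the unique maximizer over $M$. In either case, the gap is the difference between the best and second-best values. The second-best value is attained by flipping one entry of $x$ in the first case, and by exchanging a one and a zero in the second. Finally, for $h,h'\in H$, let
\[
m_{\tau,h,h'}(w,w'):=\min\{g_{\tau,h}(w),\ g_{\tau,h'}(w')\}.
\]

\begin{lemma} \label{lm:support}
For all $w,w'\in\mathbb{R}^{2p}$, $\tau\in\{0,1\}$, and $I\subseteq H\times H$,
\begin{subequations}
\begin{align}
\sigma_{Z_0}(w)&=\sum_iw_i^+-\sum_{x\in M\setminus H}g_{0,x}(w), \label{eq:support_a}\\
\sigma_{Y_\tau(I)}(w,w')&=\sigma_{Z_\tau}(w)+\sigma_{Z_\tau}(w')-\sum_{(h,h')\in(H\times H)\setminus I}m_{\tau,h,h'}(w,w'). \label{eq:support_b}
\end{align}
\end{subequations}
\end{lemma}

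\begin{proof}
By continuity, we may assume that $w$ takes distinct values at distinct binary points, and likewise for $w'$.

Let $x$ maximize $w$ over $\{0,1\}^{2p}$, so that $w\cdot x=\sum_iw_i^+$. If $x\in Z_0$, all gaps in~\eqref{eq:support_a} vanish. Otherwise $x\in M\setminus H$, and only its own gap is nonzero. The second-best point is then at distance $1$ from $x$, so it lies outside $M$ and belongs to $Z_0$. This proves~\eqref{eq:support_a}.

A point $h\in H$ maximizes $w$ over $Z_\tau$ if and only if $g_{\tau,h}(w)>0$. For $\tau=1$ this was noted above. For $\tau=0$, all neighbors of $h$ in the cube belong to $Z_0$, so $h$ is optimal in $Z_0$ if and only if it is optimal in the cube. When $h$ is optimal, the second-best point of $Z_\tau$ is worse by $g_{\tau,h}(w)$. That point is at distance $1$ or $2$ from $h$, so it is not in $H$.

Now let $(x,x')$ maximize $(w,w')$ over $Z_\tau\times Z_\tau$. If $(x,x')\in Y_\tau(I)$, the sum in~\eqref{eq:support_b} vanishes. Otherwise its only nonzero term is $m_{\tau,x,x'}(w,w')$. Every other point of $Z_\tau\times Z_\tau$ is worse by at least this amount. Equality is attained by replacing one of $x,x'$ with the corresponding second-best point. The resulting pair is not in $H\times H$, so it belongs to $Y_\tau(I)$. This proves~\eqref{eq:support_b}.
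\qed\end{proof}

We first decompose a single vector $w$. Let
\[
\mathcal{B}:=\{\pm x:\ x\in\{0,1\}^{2p}\}\cup\{x-\tfrac12\one:\ x\in M\}.
\]

\begin{lemma} \label{lm:cones}
Every $w\in\mathbb{R}^{2p}$ has a decomposition $w=\sum_{a\in\mathcal{B}}c_aa$, with all $c_a\geq0$, on which $\sigma_{Z_0}$, $\sigma_{Z_1}$, and all the gaps $g_{\tau,x}$ are additive.
\end{lemma}

\begin{proof}
It suffices to find a cone that contains $w$, is generated by vectors of $\mathcal{B}$, and on which all these functions are linear. By~\eqref{eq:support_a}, we may consider $\sum_iw_i^+$ in place of $\sigma_{Z_0}$. This list of functions and the set $\mathcal{B}$ are invariant under permuting coordinates. So we may assume that, for some $j\in\iv{0,2p}$, $w$ lies in the cone
\[
K:=\{y:\ y_1\geq\dots\geq y_j\geq0\geq y_{j+1}\geq\dots\geq y_{2p}\}.
\]
Put $u^i:=e_1+\dots+e_i$, with $u^0:=0$. The cone $K$ is generated by the linearly independent vectors $u^i$ for $1\leq i\leq j$ and $u^i-\one$ for $j\leq i<2p$. All of them belong to $\mathcal{B}$.

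On $K$, the functions $\sum_iy_i^+$, $\sigma_{Z_1}(y)=y_1+\dots+y_p$, and $g_{1,u^p}(y)=y_p-y_{p+1}$ are linear, and both gaps of every $x\neq u^p$ vanish. If $j\neq p$, then $g_{0,u^p}$ also vanishes on $K$, and we are done.

If $j=p$, then $g_{0,u^p}(y)=\min\{y_p,-y_{p+1}\}$. Here $y_p$ and $-y_{p+1}$ are the coefficients of the generators $u^p$ and $u^p-\one$. The hyperplane $y_p=-y_{p+1}$ cuts $K$ into two cones, on each of which $g_{0,u^p}$ is linear. Each is obtained by replacing one of these two generators with their midpoint $u^p-\frac12\one\in\mathcal{B}$.
\qed\end{proof}

The next proposition shows that each special pair needs only nine additional constraints.

\begin{proposition} \label{prop:normal}
Let $\Theta:=\{0,\frac12,1\}$. The set
\[
\mathcal{A}:=\{(a,0),(0,a):\ a\in\mathcal{B}\}\cup\{(h-\theta\one,\ h'-\theta'\one):\ h,h'\in H,\ \theta,\theta'\in\Theta\}
\]
is a normal set for the family of all sets $Y_\tau(I)$, and $|\mathcal{A}|\leq6\cdot4^p+9q^2$.
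\end{proposition}

\begin{proof}
The size bound follows from $|\mathcal{B}|\leq3\cdot4^p$. Each vector of $\mathcal{B}$ has at most two distinct entries. Hence, for $h\in H$, both gaps of $h$ vanish on $\mathcal{B}$ except at the three vectors $h-\theta\one$ with $\theta\in\Theta$, where
\begin{align} \label{eq:values}
g_{1,h}(h-\theta\one)=1,\qquad g_{0,h}(h-\theta\one)=\min\{\theta,1-\theta\}.
\end{align}

Given $(w,w')$, apply Lemma~\ref{lm:cones} to $w$ and to $w'$ to obtain
\[
(w,w')=\sum_{a\in\mathcal{B}}c_a(a,0)+\sum_{a\in\mathcal{B}}c'_a(0,a).
\]
The functions $\sigma_{Z_\tau}(w)+\sigma_{Z_\tau}(w')$ are additive on this decomposition. They remain additive if we \textit{merge} a mass $\varepsilon$, that is, replace $\varepsilon(a,0)+\varepsilon(0,a')$ with $\varepsilon(a,a')$. By~\eqref{eq:support_b}, it suffices to merge so that every $m_{\tau,h,h'}$ is additive as well.

These functions vanish at all vectors $(a,0)$ and $(0,a)$. If they all vanish at $(w,w')$, no merging is needed. Otherwise, since $g_{0,x}>0$ implies $g_{1,x}>0$, there is exactly one pair $(h,h')\in H\times H$ with $g_{1,h}(w)>0$ and $g_{1,h'}(w')>0$. Write $b_\theta$ for the coefficient of $h-\theta\one$ in $w$, and $b'_\theta$ for that of $h'-\theta\one$ in $w'$. Lemma~\ref{lm:cones} and~\eqref{eq:values} give
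\[
m_{1,h,h'}(w,w')=\min\Big\{\sum_{\theta}b_\theta,\ \sum_{\theta}b'_\theta\Big\},\qquad m_{0,h,h'}(w,w')=\tfrac12\min\{b_{1/2},\,b'_{1/2}\}.
\]

First merge the mass $\min\{b_{1/2},b'_{1/2}\}$ into $(h-\frac12\one,h'-\frac12\one)$. This exhausts one of those two coefficients, so this vector can receive no further mass. Then merge the remaining mass greedily into the other eight vectors $(h-\theta\one,h'-\theta'\one)$, until all three coefficients on one side are exhausted.

The total merged mass is $m_{1,h,h'}(w,w')$, and $m_{1,h,h'}$ equals $1$ at all nine vectors. The function $m_{0,h,h'}$ equals $\frac12$ at the first vector and $0$ at the other eight. So both functions are additive. The functions belonging to any other pair vanish at $(w,w')$ and at every vector used.
\qed\end{proof}

\begin{proof}
(Proof of Theorem~\ref{thm:main}) Let $n:=\lceil N/k\rceil$, and let $\pi(v):=\lceil v/k\rceil\in\iv{n}$ be the block of $v$. There are subcubes $C_1,\dots,C_n$ of $\{0,1\}^{t_0}$ such that $C_i\cap C_j\neq\emptyset$ exactly when $|i-j|\leq1$. This is trivial for $n=2$. For $n\geq3$ it is the logarithmic scheme for $\SOS2(n)$~\cite{vn}, which is also the case $k=2$ of~\eqref{eq:lhh}.

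List the $q^2$ elements of $H\times H$ as $\eta_i$, with subscripts taken modulo $q^2$. For $v\in\iv{N}$, define
\[
I_v:=\{\eta_{v-k+1},\dots,\eta_v\},\qquad X_v:=C_{\pi(v)}\times Y_{\pi(v)\bmod2}(I_v).
\]
We claim that $X_1,\dots,X_N$ is a code system.

Suppose that $T$ is feasible. Then $T$ lies within two consecutive blocks, so the subcubes $C_{\pi(v)}$ with $v\in T$ have a common point. Also $\eta_{\min T}\in I_v$ for every $v\in T$. Thus $\bigcap_{v\in T}X_v\neq\emptyset$.

Suppose that $T$ is not feasible, and take $u,v\in T$ with $v-u\geq k$. Then $\pi(v)>\pi(u)$. If $\pi(v)\geq\pi(u)+2$, the first factors of $X_u$ and $X_v$ are disjoint. If $\pi(v)=\pi(u)+1$, then by~\eqref{eq:meet} the second factors meet in $I_u\cap I_v$. In this case $v-u\leq2k-1$. So $\iv{u-k+1,u}$ and $\iv{v-k+1,v}$ are disjoint subsets of an interval of at most $3k-1<q^2$ integers, and $I_u\cap I_v=\emptyset$. In both cases $X_u\cap X_v=\emptyset$, which proves the claim.

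The support function of a product is the sum of the support functions of its factors. By Proposition~\ref{prop:normal}, the vectors $(\pm e_j,0)$ for $j\in\iv{t_0}$ and $(0,a)$ for $a\in\mathcal{A}$ therefore form a normal set for this code system. Proposition~\ref{prop:cayley} gives the required formulation. The estimates in~\eqref{eq:binaries} and~\eqref{eq:size} are derived in Appendix~\ref{ap:estimates}.
\qed\end{proof}

\begin{remark}
The formulation is explicit: its coefficients are given by Lemma~\ref{lm:support}, and they are multiples of $\frac12$ of absolute value at most $4p$. For $N=10000$ and $k=1000$, we have $q=55$, $p=6$, and $t_0=4$, so it uses $28$ binary variables. The bound~\eqref{eq:lhh} is $1012$, and by Theorem~\ref{thm:lower} every pairwise IB-scheme needs at least $1006$. The price is a larger number of constraints: at most $51809$, against $2024$. We make no claim about performance in a solver.
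\end{remark}

\section{How Many Constraints Are Needed}

We finish by showing that the order of~\eqref{eq:size} cannot be improved when $N\geq2k$, however many binary variables are allowed. The bounds are on $\rank(A)$, so they remain valid if an equation is counted as one constraint.

\begin{theorem} \label{thm:constraints}
Every formulation~\eqref{eq:form} of $\SOS k(N)$ has $\rank(A)\geq\min\{k,N-k\}$. If it is ideal, then also $\rank(A)\geq\log_2\lceil N/k\rceil$. In particular, if $N\geq2k$, every ideal formulation~\eqref{eq:form} has at least $\frac13(k+\log_2N)$ constraints.
\end{theorem}

\begin{proof}
Let $\gamma:=\min\{k,N-k\}$ and suppose that $\rank(A)<\gamma$. Then some nonzero $\mu$ supported on $\iv{\gamma+1}$ satisfies $A\mu=0$ and $\one\cdot\mu=0$. Let $u$ be the least index in its support. Then $u\leq\gamma$, and we may assume that $\mu_u>0$. Let $\lambda\in\SOS k(N)$ be uniform on $\iv{u+1,u+k}$, and choose $z$ so that $(\lambda,z)$ satisfies~\eqref{eq:form}. The support of $\mu$ lies in $\iv{u,u+k}$, so $(\lambda+\varepsilon\mu,z)$ also satisfies~\eqref{eq:form} for small $\varepsilon>0$. But the support of $\lambda+\varepsilon\mu$ contains both $u$ and $u+k$, a contradiction.

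Now let the formulation be ideal. Let $V:=\{v\in\iv{N}:v\equiv1\pmod k\}$, which has $\lceil N/k\rceil$ elements. For $v\in V$, let $X_v$ be the set of binary $z$ for which $(e_v,z)$ satisfies~\eqref{eq:form}. These sets are nonempty. They are pairwise disjoint, since $\frac12(e_u+e_v)\notin\SOS k(N)$ for distinct $u,v\in V$.

Let $R$ be the face of the relaxation on which $\lambda$ is supported on $V$. At an extreme point of $R$ the vector $z$ is binary, so $\lambda\in\SOS k(N)$, and hence $\lambda$ is a unit vector. Therefore
\[
R=\conv\{(e_v,z):\ v\in V,\ z\in X_v\}.
\]
Choose $w$ taking distinct values on $\{0,1\}^t$, and let $y^v$ maximize $w$ over $X_v$. For $\lambda\in\Delta^N$ supported on $V$, the unique maximizer of $w$ over $\{z:(\lambda,z)\in R\}$ is $\sum_v\lambda_vy^v$. That set depends on $\lambda$ only through $A\lambda$. Perturbing the uniform vector on $V$, we see that $\sum_v\mu_vy^v=0$ for every $\mu$ supported on $V$ with $A\mu=0$ and $\one\cdot\mu=0$.

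It follows that the affine hull of the points $y^v$ has dimension at most $\rank(A)$. An affine space of dimension $r$ projects injectively onto some $r$ coordinates, so it contains at most $2^r$ binary points. The $y^v$ are distinct, so $|V|\leq2^{\rank(A)}$.

Finally, if $N\geq2k$, then $k+\log_2N\leq2k+\log_2(N/k)\leq3\rank(A)$.
\qed\end{proof}

\begin{remark}
Two gaps remain. Corollary~\ref{cor:depth} does not determine the coefficient of $\log_2k$. We also do not know whether the term $3\log_2\log_2k$ in Theorem~\ref{thm:main} can be removed while keeping $O(k+\log N)$ constraints.
\end{remark}

\appendix

\section{Estimates for Theorems~\ref{thm:upper} and~\ref{thm:main}} \label{ap:estimates}

\begin{proof}
(Proof of~\eqref{eq:upper_b}) We have $\lceil d/(k-1)\rceil\leq(N-1)/(k-1)\leq2N/k$. So the first term of~\eqref{eq:upper_a} is at most $\log_2N-\log_2k+2$. Since $2/\log_25<0.862$, its last term is at most
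\[
2\log_5(4k/3)+2\leq0.862\log_2k+3.
\]
Adding $k-1$ to these two bounds gives~\eqref{eq:upper_b}.

(Proof of~\eqref{eq:binaries} and~\eqref{eq:size}) Since $q\geq3$, we have $p\geq2$. The minimality of $p$ and the standard bound $\binom{2n}{n}\geq4^n/(2\sqrt{n})$ for $n\geq1$ give
\[
\frac{4^{p-1}}{2\sqrt{p-1}}\leq\binom{2p-2}{p-1}<2(p-1)q,\qquad\text{so}\qquad4^p<16\,p^{3/2}q.
\]
Hence $p=O(\log k)$ and $4^p=O(\sqrt{k}\,\log^{3/2}k)$. Taking logarithms,
\[
4p<2\log_2q+3\log_2p+8\leq\log_2k+3\log_2\log_2k+O(1).
\]
Also $t_0\leq\log_2(N/k)+1$, because $\lceil N/k\rceil-1<N/k$, and $9q^2=27k+O(\sqrt{k})$. These bounds give~\eqref{eq:binaries} and~\eqref{eq:size}.
\qed\end{proof}

\end{document}
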